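# The Critical Window for Clustering Labeled Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the labeled stochastic block model, an algorithm sees a sparse random graph with $k$ hidden clusters and the labels of a random $p$-fraction of its nodes. Kanade, Mossel and Schramm showed that if the edge probabilities $a/n$ and $b/n$ satisfy $a-b=(1+\delta)k$, then a local algorithm has accuracy $\epsilon(b,\delta)>0$ once $k\ge k^*(b,\delta,p)$.

We prove a sharp form of this theorem as $\delta\to0$. In the window where $\delta\log k$ and $p/\delta^2$ are of constant order, we express the optimal local accuracy in terms of Bessel functions. It jumps across a curve, and the curve ends at an explicit critical point. We also show that for global algorithms $k^*$ need not depend on $p$. The optimal value is then $k^*=(b+1)^{(L_{\rm gl}+o(1))/\delta}$, for an explicit constant $L_{\rm gl}\approx2.64$.

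## 1 Introduction

The stochastic block model is a standard test case for clustering algorithms. Each of $n$ nodes receives one of $k$ labels at random. Two nodes are joined with probability $a/n$ if their labels agree, and with probability $b/n$ otherwise. The task is to find a labeling correlated with the hidden one.

Decelle et al. [6] predicted that efficient recovery begins at the Kesten–Stigum bound $(a-b)^2=k(a+(k-1)b)$. Abbe and Sandon [1] gave efficient algorithms above this bound for every fixed $k$.

For large $k$ a second threshold matters: $a-b=k$, where the clusters begin to percolate. Mossel [13] showed that above it, reconstruction on regular trees is possible for all large alphabets. Throughout, we write
$$a=b+(1+\delta)k,\qquad\delta>0.$$

### 1.1 The labeled model with many clusters

In the labeled model each node reveals its label with probability $p$. The main theorem of Kanade, Mossel and Schramm [11, Theorem 1] says that, for fixed $b>1$, $\delta>0$ and $p>0$, a local algorithm labels a random node correctly with probability at least $\epsilon(b,\delta)$ whenever $k\ge k^*(b,\delta,p)$. This holds far below the Kesten–Stigum bound. The proof gives $\epsilon=O(\delta^2)$ and does not try to optimize $k^*$.

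Belief propagation with side information has since been proved optimal for $k=2$ by Yu and Polyanskiy [15]. Gu and Polyanskiy [8] proved this for general $k$ when the signal is very weak or sufficiently far above the Kesten–Stigum bound.

The work closest to [11] is that of Lee [12]. For fixed $\delta$ and $k\to\infty$, it shows that the optimal accuracy on the tree survives noise on the leaves, even if the probability of retaining a label vanishes at a suitable rate. Like [11], it gives sufficient conditions and keeps $\delta$ fixed.

For unrestricted algorithms without labels, the bound of Banks et al. [3] amounts to $\delta>1$ when $k$ is large. When $k$ grows with $n$, Chin et al. [5] prove recovery for $1+\delta>14$ and impossibility for $\delta<0$.

### 1.2 How many clusters are enough?

Using the non-rigorous cavity method, Zhang, Moore and Zdeborová [16] predicted that the accuracy of belief propagation jumps at a critical fraction of revealed labels, and that the line of jumps ends at a critical point. The theorems above do not resolve this picture.

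**Question 1.** What is the best accuracy of a local algorithm, as a joint function of $\delta$, $k$ and $p$?

It is also asked in [11] whether global information helps when $k$ is large.

**Question 2.** Can a global algorithm make $k^*$ independent of $p$? If so, how small can $k^*$ be?

### 1.3 Our results

We answer both questions as $\delta\to0$, for every $b>0$.

**Theorem 1 (Informal version).** *Let $p\sim\beta\delta^2$ and $\log_{b+1}k\sim L/\delta$. The best local accuracy is asymptotic to an explicit function of $(\beta,L)$ times $\delta^2\log_{b+1}(1/\delta)$. This function has one jump in $L$ if $\beta<\beta_c\approx0.053$, and is continuous otherwise.*

*If $p\ll\delta^2$, the jump is at $\log_{b+1}k\sim\delta^{-1}\log(\delta^2/p)$. Beyond it the accuracy is $(4+o(1))\delta^2\log_{b+1}(1/\delta)$, which no algorithm can improve.*

This implies the theorem of [11] (see Remark 1) and gives the asymptotically optimal $\epsilon$. It also confirms the phase diagram of [16] in the scaling limit.

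**Theorem 2 (Informal version).** *There is an explicit constant $L_{\rm gl}\approx2.64$ with the following property. If $\delta\log_{b+1}k$ is above $L_{\rm gl}$, a global algorithm has accuracy $\Omega(\delta^2)\gg1/k$ for every $p>0$. If it is below $L_{\rm gl}$, no algorithm beats random guessing as $p\to0$.*

The same constant gives the second-order term of the recovery threshold without labels (see Remark 2).

Both proofs reduce to a recursion for a single real variable. It is a capped version of the Derrida–Retaux recursion [7], whose continuous-time form was studied by Hu, Mallein and Pain [9]. A cap already appears in [7] as a numerical device, and Bessel-function stationary solutions are known in that literature (see [4]). Our contribution is to derive this recursion from the labeled block model and to extract the accuracy and thresholds from it.

Theorem 2 also uses the densest subgraph theorem of Anantharam and Salez [2]. Decimal values are numerical evaluations, and no proof depends on them.

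### Open Problems

Our formulas are asymptotic in $\delta$, and we do not prove a discontinuity at any fixed $k$. The global algorithm takes exponential time, and its guarantee is a factor of order $\log(1/\delta)$ below the upper bound. What is the exact global accuracy when equation (3) below has several solutions?

## 2 Model

### 2.1 Stochastic Block Model

The labels $\sigma_v\in[k]$ are independent and uniform, and $G$ is generated as above. Each node lies in the revealed set $R$ independently with probability $p>0$. Put
$$d=b+1+\delta,\qquad\lambda=\frac{1+\delta}{d},\qquad\gamma=\log\frac1\lambda=\log(b+1)+O(\delta).$$
Thus $d$ is the average degree. The rescaled parameters and the unit of accuracy are
$$L_k=\frac{\delta\log k}{\gamma},\qquad\beta_k=\frac p{\delta^2},\qquad U=\frac{2\delta^2\log(1/\delta)}{\gamma}.$$

**Accuracy.** Let $\mathrm{Acc}_n=\mathbb E\max_i\Pr[\sigma_v=i\mid G,R,\sigma_R]$ be the best accuracy of any algorithm. An $r$-local algorithm sees only the radius-$r$ neighborhood of $v$ and the labels revealed there. Let $\mathrm{Acc}_{\rm loc}$ be the best accuracy of such algorithms, as $n\to\infty$ and then $r\to\infty$.

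**Order of limits.** We always send $n\to\infty$ first. We then follow a sequence of parameters with $\delta\to0$, with $\beta_k$ bounded, and with $b$ in a compact subset of $(0,\infty)$. Constants $C$ depend only on these bounds. The abbreviation w.h.p. refers to $n\to\infty$.

### 2.2 Information Flow on Trees

**Broadcast process.** The root $\rho$ has a uniform label $\tau_\rho$. Every node has $\mathrm{Poisson}(1+\delta)$ *open* children, which copy its label, and $\mathrm{Poisson}(b)$ *closed* children, which get fresh uniform labels. Each node is revealed with probability $p$. The observer sees the tree, but not which children are open.

**Beliefs.** We use three observation schemes.

- The *depth-$r$* scheme shows the revealed labels at depths less than $r$.
- The *free* scheme is its limit as $r\to\infty$.
- The *wired* scheme is the limit when all labels at depth $r$ are shown as well.

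Let $X_v(i)$ be $k$ times the posterior probability of $\tau_v=i$, given the observations in the subtree of $v$. Both limits exist by martingale convergence.

Write $\langle X\rangle=\frac1k\sum_iX(i)$, so that $\langle X_v\rangle=1$. At an unrevealed node $v$ (of depth less than $r$, in the depth-$r$ scheme), Bayes' rule gives
$$X_v\propto\prod_{c\text{ child of }v}M_c,\qquad M_c=1-\lambda+\lambda X_c.\tag{1}$$
Products and powers of vectors are coordinatewise.

**Backbone.** A node is *anchored* if its open cluster, within its own subtree, is infinite or contains a revealed node. The probability $\theta$ of this event is the largest root of $1-\theta=(1-p)e^{-(1+\delta)\theta}$. If $\beta_k\to\beta\ge0$, taking logarithms and expanding gives
$$\theta=(u+o(1))\delta,\qquad\text{where }\kappa=\sqrt{1+2\beta},\quad u=1+\kappa.$$

Open anchored children are *backbone* children, and all others are *side* children. By Poisson thinning, the two kinds and their subtrees are independent.

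Let $\Pr^*$ be the law conditioned on $\rho$ being anchored and $\tau_\rho=1$. Under $\Pr^*$ the root is revealed with probability $p/\theta$. It is unrevealed with $j\ge1$ backbone children with probability $(1-\theta)((1+\delta)\theta)^j/(j!\,\theta)$. The subtrees of those children are independent with law $\Pr^*$.

Follow the backbone $\rho=v_0,v_1,\dots$ to the first node $v_\ell$ that is revealed or has at least two backbone children. Then
$$\Pr{}^*[\ell=j]=q(1-q)^j,\qquad q=1-(1+\delta)(1-\theta)=(\kappa+o(1))\delta.\tag{2}$$
Call $v_\ell$ a *fork* if it is unrevealed and has exactly two backbone children. Independently of $\ell$, it is a fork with probability $u/(2\kappa)+o(1)$, and it is revealed with probability $1-u/(2\kappa)+o(1)$.

### 2.3 The Limit Equation

Fix $\beta\ge0$. The limit equation at level $L>0$, for a random variable $y\in[0,L]$, is
$$y\overset{d}{=}\big(\min(L,S)-\mathcal E\big)_+,\qquad S=\begin{cases}y_1+y_2&\text{with probability }u/(2\kappa),\\ \infty&\text{otherwise.}\end{cases}\tag{3}$$
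Here $y_1,y_2$ are copies of $y$, the variable $\mathcal E$ is exponential with rate $\kappa$, and all choices are independent. We write $\mathcal S(\nu)$ for the law of $S$ when $y_1,y_2\sim\nu$.

Let $J_m$ denote the Bessel functions, and let $j_0$ be the first positive zero of $J_0$. For $0<w<u$ define
$$\omega=\sqrt{\kappa^2-(w-1)^2},\qquad f_w(x)=e^{(w-1)x}\,\frac{\omega J_1(\omega x)}{x},$$
$$\Lambda_\beta(w)=\min\Big\{x>0:\int_0^xf_w=w\Big\},\qquad A_\beta(w)=f_w(\Lambda_\beta(w)).$$
Also define
$$\beta_c=\frac12\Big[\Big(\int_0^{j_0}\frac{J_1(x)}x\,dx\Big)^{-2}-1\Big].$$
The next three propositions are proved in Appendix A.

**Proposition 1.** *The value $\Lambda_\beta(w)$ exists, and $f_w>0$ on $[0,\Lambda_\beta(w)]$. The nonzero solutions of (3) are exactly the laws $\mu_w$ with $\Lambda_\beta(w)=L$, where $\mu_w$ has mass $1-w/u$ at $0$ and density $f_w/u$ on $(0,L)$. For $\mu_w$ we have $u\kappa\Pr[S>L]=A_\beta(w)$. Zero is a solution only when $\beta=0$.*

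**Proposition 2.** *We have $\beta_c>0$. The functions $A_\beta$ and $\Lambda_\beta$ are smooth, $A_\beta$ is strictly increasing, and $\Lambda_\beta(u-)=\infty$. If $\beta>0$, then $\Lambda_\beta(0+)=0$. If $\beta\ge\beta_c$, then $\Lambda_\beta$ is strictly increasing. If $0<\beta<\beta_c$, its only critical points are a local maximum followed by a local minimum.*

For $0<\beta<\beta_c$, let $L_{\rm loc}(\beta)$ be the value of $\Lambda_\beta$ at its local maximum.

**Proposition 3.** *Let $\beta=0$, $\Lambda=\Lambda_0(w)$ and $I_j=w^j-\int_0^\Lambda f_w^{*j}$, where $*$ denotes convolution. Then*
$$V(w):=\frac{I_3}{12}-\frac{I_2}{2\Lambda}=\frac{A_0(w)}3\Big(w-1-\frac{\omega J_0(\omega\Lambda)}{J_1(\omega\Lambda)}-\frac1\Lambda\Big).$$
*This function has a unique zero $w_{\rm gl}\in(0,2)$. It is negative before $w_{\rm gl}$ and positive after it, and $\Lambda_0$ is strictly increasing on $[w_{\rm gl},2)$.*

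We define $L_{\rm gl}=\Lambda_0(w_{\rm gl})$.

## 3 Local recovery in the critical window

> **Algorithm 1.** *Input:* $G$, $R$, $\sigma_R$ and a radius $r$. For each node $v$:
> 1. If the radius-$r$ neighborhood of $v$ is not a tree, output any label.
> 2. Otherwise, compute the depth-$r$ belief $X_v$ by (1), and output a label maximizing it.

**Theorem 1.** *Let $\delta\to0$.*

**(a)** *Suppose $\beta_k\to\beta\in(0,\infty)$ and $L_k\to L\in(0,\infty)$. If $\beta<\beta_c$, assume $L\ne L_{\rm loc}(\beta)$. Let $w_-(L)$ be the smallest root of $\Lambda_\beta(w)=L$. Then*
$$\mathrm{Acc}_{\rm loc}=\big(A_\beta(w_-(L))+o(1)\big)\,U.$$
*If the root is unique, the same formula holds for $\limsup_n\mathrm{Acc}_n$.*

**(b)** *Suppose $\beta_k\to0$ and $\liminf L_k>0$. If $\limsup L_k/\log(1/\beta_k)<1$, then $\mathrm{Acc}_{\rm loc}=o(U)$. If $\liminf L_k/\log(1/\beta_k)>1$, then $\mathrm{Acc}_{\rm loc}$ and $\limsup_n\mathrm{Acc}_n$ are both $(2+o(1))U$.*

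*Algorithm 1 attains $\mathrm{Acc}_{\rm loc}$ as $r\to\infty$.*

By Proposition 2, the limit in (a) is continuous in $L$ when $\beta\ge\beta_c$. Otherwise it has exactly one jump, at $L_{\rm loc}(\beta)$.

The proof tracks the evidence for the true label. Under $\Pr^*$, set
$$y_v=\frac\delta\gamma\log^+X_v(1)\in[0,L_k].$$
This quantity drops by about $\delta$ along each backbone edge, and side children barely affect it. At a fork the two contributions add, up to the cap $L_k$. This addition is a quantitative form of the two-witness rule in [11], and it leads to (3).

We transfer results from trees to graphs with the following known lemma.

**Lemma 1** ([14]; see [11, Lemmas 1 and 4]). *Fix all parameters and a radius $r$, and let $n\to\infty$. The labeled radius-$r$ neighborhood of $v$ converges in total variation to the first $r$ generations of the broadcast process. Given that neighborhood, its revealed labels and all labels at distance $r$, the rest of the graph and the labels outside it change the posterior of $\sigma_v$ by $o(1)$ in probability.*

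Consequently $\mathrm{Acc}_{\rm loc}=\mathbb E\max_iX_\rho(i)/k$ in the free scheme, and Algorithm 1 attains this value as $r\to\infty$. The same expression in the wired scheme bounds $\limsup_n\mathrm{Acc}_n$ from above.

For the rest of this section, assume $\beta_k\to\beta\ge0$.

**Lemma 2.** *Consider a node with label $1$, in any of the schemes. Let $W$ be a positive vector with $\langle W\rangle=1$, independent of the node's side children and their subtrees. Let $W'\propto W\prod_{c\text{ side}}M_c$, with $\langle W'\rangle=1$. Then, for every $i$,*
$$\mathbb E\Big[\Big|\frac{W'(i)}{W(i)}-1\Big|+\Big|\log\frac{W'(i)}{W(i)}\Big|\ \Big|\ W\Big]\le C\delta.$$

*Proof.* If $c$ is not anchored, relabeling its finite open cluster does not change $X_c$. So on this event $X_c$ is independent of $\tau_c$, and by symmetry its coordinates are exchangeable. With $B=\{i:X_c(i)>1\}$, it follows that under the unconditioned law
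$$\tfrac12\mathbb E\langle|X_c-1|\rangle=\mathbb E\big[\mathbf 1\{\tau_c\in B\}-|B|/k\big]\le\theta.$$
A side child is either closed or not anchored. In both cases $M_c$ is exchangeable given the parent's label, and $\mathbb E|M_c(i)-1|\le2\theta/(1-\theta)\le C\delta$.

Absorbing one side message multiplies $W(i)$ by $M_c(i)/\langle WM_c\rangle$. The numerator and denominator are both at least $1-\lambda$, and both are within $C\delta$ of $1$ in $L^1$, given $W$. This proves the claim for one message.

Absorbing $N$ messages in turn bounds the two terms by $(1+C\delta)^N-1$ and $CN\delta$. Finally, $N$ is Poisson with mean at most $d$. ∎

On the tree, let $S=\infty$ if $v_\ell$ is revealed. Otherwise let $S$ be the sum of $y_c$ over the backbone children of $v_\ell$.

**Lemma 3.** *Condition on $\ell$, and on $v_\ell$ being revealed or a fork. Then*
$$\mathbb E^*\big|y_\rho-(\min(L_k,S)-\delta\ell)_+\big|\le C\delta(1+\delta\ell).$$
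*This holds in all three schemes, provided that in the depth-$r$ scheme we put $S=0$ when $\ell\ge r$.*

*Proof.* Let $g(x)=\log(1-\lambda+\lambda e^x)$. By Lemma 2, for $j<\ell$ the variables $\log X_{v_j}(1)$ and $g(\log X_{v_{j+1}}(1))$ differ by at most $C\delta$ in $L^1$.

The map $g$ is 1-Lipschitz, and its $\ell$-th iterate is $\log(1-\lambda^\ell+\lambda^\ell e^x)$. The positive part of this iterate is within $\log2$ of $(x-\gamma\ell)_+$. Hence
$$\mathbb E^*|y_\rho-(y_{v_\ell}-\delta\ell)_+|\le C\delta(1+\delta\ell).$$
If $v_\ell$ is revealed, then $y_{v_\ell}=L_k$ and we are done. If $\ell\ge r$ in the depth-$r$ scheme, run the same argument from $X_{v_r}\equiv1$.

At a fork, let $M,M'$ be the two backbone messages, and put
$$W=\frac{MM'}{\langle MM'\rangle},\qquad\Pi=M(1)M'(1),\qquad Z=\frac1k\sum_{i\ne1}M(i)M'(i).$$
Then
$$\frac1{W(1)}=\frac1k+\frac Z\Pi,\qquad\Big|\log\Pi-\frac{\gamma S}{\delta}\Big|\le C.\tag{4}$$
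The two messages are independent, and each is exchangeable in the coordinates $i\neq1$. So $\mathbb E^*Z\le k/(k-1)\le2$. Also $Z\ge(1-\lambda)^2/2$, and therefore $\mathbb E^*|\log Z|\le C$.

By (4), $\log W(1)$ is within $C$ of $\min(\log k,\gamma S/\delta)$ in $L^1$. Lemma 2 accounts for the side children of the fork. ∎

In the free and wired schemes, the two terms of $S$ at a fork are independent copies of $y_\rho$. So if $L_k\to L\in(0,\infty)$, then (2) and Lemma 3 show that every subsequential limit of $y_\rho$ solves (3). The next lemma selects among the solutions. We write $\preceq$ for stochastic order.

**Lemma 4.** *Fix $L>0$ and a nonzero solution $y'$ of (3) at level $L'$. For each $\delta$, let $(\nu_r)_{r\ge0}$ be laws on a common interval $[0,L+o(1)]$. Suppose that each $y\sim\nu_r$ is coupled with a pair $(\ell,S)$, where $\ell$ has law (2) and, given $\ell<r$, $S\sim\mathcal S(\nu_{r-\ell-1})$. Put $\hat y=(\min(L,S)-\delta\ell)_+$.*

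*(i) Suppose $L'>L$, that $S=0$ when $\ell\ge r$, and that $(y-\hat y)_+\to0$ in probability uniformly in $r$. Then for every small $\epsilon>0$, eventually $\nu_r\preceq y'+\epsilon$ for all $r$.*

*(ii) Suppose $L'<L$, that $S=\infty$ when $\ell\ge r$, and that $(\hat y-y)_+\to0$ in probability uniformly in $r$. Then for every small $\epsilon>0$, eventually $\nu_r\succeq(y'-\epsilon)_+$ for all $r$.*

*Proof.* Let $S'$ be the variable in (3) built from $y'$, and put $F_t(x)=\Pr[\min(t,S')-\mathcal E>x]$. These functions are $\kappa$-Lipschitz in $x$, and $F_{L'}(x)=\Pr[y'>x]$ for $x\ge0$.

By Proposition 1, $\Pr[S'>3L'/2]>0$. Hence $|F_L-F_{L'}|\ge c>0$ on $[0,\min(L,L')]$. Take $\epsilon<c/(4\kappa)$ and use strong induction on $r$. The errors below are uniform in $r$, and the case $r=0$ uses no induction hypothesis.

In case (i), for $0\le x\le L$,
$$\Pr[y>x+\epsilon]\le F_L(x-2\epsilon)+o(1)\le F_{L'}(x).$$
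For $x>L$ the left side is zero. In case (ii), for $\epsilon\le x\le L'$,
$$\Pr[y>x-\epsilon]\ge F_L(x+2\epsilon)-o(1)\ge F_{L'}(x).$$
These are the required comparisons. ∎

The next two lemmas handle $\beta_k\to0$. The first contracts a divergence between two root labels, in the spirit of [10, 8].

**Lemma 5.** *Fix $\eta\in(0,1)$ and let $s=(1+\eta)\delta/\gamma$. If $pk^s=o(\delta^2)$, then $\mathbb E^*y_\rho\to0$ in the free scheme.*

*Proof.* For a positive vector $X$ with $\langle X\rangle=1$, put $\Psi(X)=\langle X^{1+s}\rangle\langle X^{-s}\rangle-1$. We first show that, for $s\le1/2$,
$$\Psi(1-\lambda+\lambda X)\le\lambda^{1+s}\Psi(X).\tag{5}$$
Write
$$\Psi(X)=\langle\varphi(X)\rangle+(\langle X^{1+s}\rangle-1)(\langle X^{-s}\rangle-1),\qquad\varphi(x)=(x^{1+s}-1)(1-x^{-s}).$$
By convexity, both factors in the second term of $\Psi$ are nonnegative and contract by $\lambda$. For the first term it suffices to show $(x-1)\varphi'(x)\ge(1+s)\varphi(x)$.

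That inequality rearranges to $s(x-1)(x^{1+s}-1)\ge(1+s)x(x^s-1)^2$. With $x=e^{2z}$ it reads
$$s\sinh z\,\sinh((1+s)z)\ge(1+s)e^{sz}\sinh^2(sz).$$
This follows from $\sinh z\sinh((1+s)z)\ge e^{sz}\sinh^2z$ and $\sinh^2(sz)\le s^2\sinh^2z$. So (5) holds.

Attach a parent to the root, by an edge that is open with probability $\lambda$. Let $M$ be the root's message in the depth-$r$ scheme. Since $M(i)$ is the density of the observations given parent label $i$, symmetry gives
$$\Delta_r:=\mathbb E\big[(M(1)/M(2))^s\mid\text{parent label }1\big]-1=\tfrac k{k-1}\mathbb E\Psi(M).$$
For an unrevealed root in the depth-$(r+1)$ scheme, the same identity and (1) give $\frac k{k-1}\mathbb E\Psi(X_\rho)=e^{d\Delta_r}-1$. A revealed root contributes at most $Cpk^s$. By (5), $x_r=d\Delta_r$ satisfies $x_0=0$ and
$$x_{r+1}\le d\lambda^{1+s}(e^{x_r}-1)+Cpk^s\le x_re^{x_r-\eta\delta}+Cpk^s.$$
By induction,
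$$x_r\le4Cpk^s/(\eta\delta)\quad\text{for all }r,\tag{6}$$
provided the right side is at most $\eta\delta/2$. Thus $\Delta_\infty=o(\delta)$.

If the root is a side child of its parent, then $M$ is exchangeable, so $(M(1)/M(2))^s$ has mean at least $1$. It is a backbone child with probability $\lambda\theta$. In that case use $e^x\ge1+x$ and $\mathbb E^*\log M(2)\le\log2$. We obtain $\Delta_\infty\ge\lambda\theta(\mathbb E^*y_\rho-C\delta)$, which proves the lemma. ∎

**Lemma 6.** *If $\beta_k\to0$ and $\liminf L_k/\log(1/\beta_k)>1$, then $y_\rho/L_k\to1$ in $\Pr^*$-probability, in both the free and wired schemes.*

*Proof.* Here $L_k\to\infty$. By Lemma 3, any subsequential limit $\xi$ of $y_\rho/L_k$ satisfies $\xi\overset d=\min(1,\xi_1+\xi_2)$. Comparing means shows that almost surely $\xi_1=1$ or $\xi_2=0$. So $\xi\equiv1$ or $\xi\equiv0$, and we must exclude the latter.

Fix a small $\eta>0$ and let $r=\lfloor(1-\eta)\log k/\gamma\rfloor$. Let $\theta_j$ be the probability that the root's open cluster has a revealed node at depth less than $j$. While $\theta_j\le\eta\delta$,
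$$\theta_{j+1}=1-(1-p)e^{-(1+\delta)\theta_j}\ge p/2+(1+(1-\eta)\delta)\theta_j.$$
If $\theta_r\le\eta\delta$, this gives $\theta_r/\delta\ge\frac12\beta_k\big(e^{((1-\eta)^2+o(1))L_k}-1\big)\to\infty$, a contradiction. Hence $\theta_r>\eta\delta$.

Let $\mathcal L$ be the set of labels revealed at depths less than $r$. It is determined by the observations, so
$$\Pr[\tau_\rho\in\mathcal L,\ X_\rho(\tau_\rho)\le kd^{-r}]\le d^{-r}\,\mathbb E|\mathcal L|\le Cp=o(\delta).$$
Since $\theta\sim2\delta$, with $\Pr^*$-probability at least $\eta/3$ we have $X_\rho(1)>kd^{-r}=k^{\eta-o(1)}$. This excludes $\xi\equiv0$. ∎

We now convert the law of $S$ into an accuracy on the tree.

**Proposition 4.** *Work in the free or wired scheme, with $\liminf L_k>0$. Suppose that under $\Pr^*$ the ratio $S/L_k$ converges in law to $\bar S\in[0,\infty]$, which has no atom at $1$. Then*
$$\mathbb E\max_iX_\rho(i)/k=\big(u\kappa\Pr[\bar S>1]+o(1)\big)U.$$

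*Proof.* Let $h=2\log(1/\delta)/\gamma$. Then $\lambda^h=\delta^2$, $\delta h\to0$ and $\theta qh=(u\kappa+o(1))U$. Also $k$ grows faster than any power of $1/\delta$. Fix $\eta\in(0,1)$.

*Upper bound.* Since $X_\rho/k$ is a posterior,
$$\mathbb E\max_iX_\rho(i)/k\le\delta^2+\Pr[X_\rho(\tau_\rho)\ge k\delta^2].$$
If $\rho$ is not anchored, then $X_\rho(\tau_\rho)$ has mean $1$. That case contributes at most $1/(k\delta^2)=o(U)$.

Under $\Pr^*$ the event in question is $y_\rho\ge L_k-\delta h$. Given any $\ell\le(1+\eta)h$, Lemma 3 and Markov's inequality bound its probability by
$$\Pr{}^*[S\ge L_k-2\delta h]+C/h+o(1)=\Pr[\bar S>1]+o(1).$$
For larger $\ell$, iterating Lemma 2 gives $\mathbb E^*[X_\rho(1)\mid\ell]\le C+k(\lambda e^{C\delta})^\ell$. By Markov's inequality and (2), these values of $\ell$ contribute at most $C/(k\delta^2)+Cq\delta^{2\eta}=o(qh)$.

Summing over $\ell$ and multiplying by $\theta$ gives the upper bound, up to a factor $1+\eta$.

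*Lower bound.* Call $v$ *confident for $i$* if $X_v(i)>k/2$. By the upper bound, a node is confident with probability $O(U)$. Consider the estimator that finds a confident node nearest the root and outputs its preferred label. Work under $\Pr^*$, given $\ell\le(1-\eta)h$.

First, $v_\ell$ is confident for $1$ with probability at least $\Pr[\bar S>1]-o(1)$. This is clear when it is revealed. At a fork with $S\ge(1+\eta')L_k$, for any fixed $\eta'>0$, (4) gives $k/W(1)\le1+CZk^{-\eta'}$. Now use $\mathbb E^*Z\le2$ and Lemma 2.

Second, Lemma 2 gives $\mathbb E^*\langle|X_{v_j}-M_{v_{j+1}}|\rangle\le C\delta$. So with probability $1-O(h\sqrt\delta)$,
$$X_{v_j}(i)\le1+\lambda X_{v_{j+1}}(i)+k\sqrt\delta\qquad\text{for all }i\text{ and all }j<\ell.$$
On this event, if $v_\ell$ is confident for $1$, then no $v_j$ is confident for another label.

Third, every other node of depth at most $\ell$ lies in a side subtree. Up to relabeling, such a subtree has density at most $1/(1-\theta)$ with respect to the unconditioned law. The expected number of confident nodes among them is therefore $O(d^\ell U)=O(\delta^{2\eta}\log(1/\delta))=o(1)$.

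So the estimator succeeds with conditional probability at least $\Pr[\bar S>1]-o(1)$. Sum over $\ell\le(1-\eta)h$, multiply by $\theta$, and let $\eta\to0$. ∎

*Proof of Theorem 1.* (a) By Lemma 3 and Proposition 1, every subsequential limit of $y_\rho$, free or wired, is some $\mu_w$ with $\Lambda_\beta(w)=L$. Along that subsequence, Propositions 1 and 4 give accuracy $(A_\beta(w)+o(1))U$. With Lemma 1, this settles the case of a unique root.

In general, Lemma 3 shows that the depth-$r$ laws of $y_\rho$ satisfy the hypothesis of Lemma 4(i). The $o(1)$ error in the probabilities of the types of $v_\ell$ is absorbed into the coupling. Let $r\to\infty$, then $\delta\to0$, then $\epsilon\to0$. Every free limit then satisfies $\mu_w\preceq\mu_{w_-(L')}$ for all $L'>L$.

Comparing the atoms at zero gives $w\le w_-(L')$. By Proposition 2 and the assumption on $L$, we have $w_-(L')\to w_-(L)$ as $L'\downarrow L$. Hence $w=w_-(L)$.

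(b) Here $u\kappa=2$, and $v_\ell$ is a fork with probability $1-o(1)$. In the first case, $pk^s=\delta^2\beta_ke^{(1+\eta)L_k}=o(\delta^2)$ for small $\eta$, so Lemma 5 gives $\bar S=0$. In the second case, Lemma 6 gives $\bar S=2$ in both schemes. Apply Proposition 4 and Lemma 1. ∎

**Remark 1.** By part (b), there is $\beta_0>0$ such that $\mathrm{Acc}_{\rm loc}\ge U$ whenever $\delta$ is small, $p\le\beta_0\delta^2$ and $L_k\ge2\log(\delta^2/p)$. Larger $p$ reduces to this case by ignoring labels. Larger $\delta$ reduces to it by deleting edges independently, which scales $b$ and $1+\delta$ by the same factor. This recovers the guarantee of [11, Theorem 1].

## 4 Global recovery above the threshold

For fixed $k$ and small $\delta$, (6) shows that $\mathbb E\Psi(M)\to0$ as $p\to0$. Since $\Psi$ vanishes only at the constant vector, $\mathrm{Acc}_{\rm loc}\to1/k$. So for local algorithms $k^*$ must depend on $p$. Global algorithms avoid this dependence.

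**Theorem 2.** *Fix $b>0$ and a positive $L\ne L_{\rm gl}$. There are $\delta_0,\zeta>0$ such that the following hold for all $0<\delta<\delta_0$ and all $k\ge2$.*

**(a)** *If $L_k\ge L>L_{\rm gl}$, then $\liminf_n\mathrm{Acc}_n\ge\zeta\delta^2$ for every $p>0$.*

**(b)** *If $L_k\le L<L_{\rm gl}$, then $\lim_{p\to0}\limsup_n\mathrm{Acc}_n=1/k$.*

Informally, placing a subgraph inside one cluster costs a likelihood factor $\lambda$ per edge and gains a factor $k$ per independent cycle. A cluster should therefore be visible when it contains a subgraph whose ratio of edges to nodes exceeds $1+\gamma/\log k$. To locate this point we use the following result.

**Proposition 5** (Anantharam and Salez [2, Theorems 2 and 3 and the remarks after them]). *In $G(m,(c+o(1))/m)$, the largest ratio of edges to nodes over all subgraphs converges in probability to $\mathrm{den}(c)=\sup\{\alpha:\Phi(\alpha)>0\}$. Here $\Phi$ is the nonincreasing function*
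$$\Phi(\alpha)=\max\Big\{\frac c2\Pr[\xi_1+\xi_2>1]-\alpha\Pr[\Sigma>\alpha]\Big\},\qquad\Sigma=\xi_1+\dots+\xi_D.$$
*The variable $D$ is $\mathrm{Poisson}(c)$, and the $\xi_i$ are i.i.d. and independent of $D$. The maximum is over laws on $[0,1]$ with $\xi\overset d=[1-\alpha+\Sigma]_0^1$, where $[\cdot]_0^1$ is projection onto $[0,1]$.*

**Proposition 6.** *As $\delta\to0$, $\mathrm{den}(1+\delta)=1+(1+o(1))\delta/L_{\rm gl}$.*

*Proof.* Fix $L>0$, and take $c=1+\delta$ and $\alpha=1+\delta/L$. Define $\theta$ and $q$ as in Section 2.2 with $p=0$, so that $\kappa=1$ and $u=2$.

*The fixed points.* A fixed point has $\Pr[\xi>0]\le1-e^{-c\Pr[\xi>0]}$, so $\Pr[\xi>0]\le\theta$. We may thus write the law of $L\xi$ as a mixture of $0$, with weight $1-\theta$, and a law $\nu$, with weight $\theta$.

By Poisson thinning, the recursion maps $\nu$ to the law of $\min(L,(y_1+\dots+y_{D'}-\delta)_+)$. Here $y_i\sim\nu$, and $D'$ is $\mathrm{Poisson}(c\theta)$ conditioned to be positive. Unrolling the steps with $D'=1$ gives
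$$y\overset d=\big(\min(L,(S-\delta)_+)-\delta\ell\big)_+,$$
where $\ell$ has law (2) and $S$ is an independent sum of at least two copies of $y$. With probability $1-o(1)$ there are exactly two.

So subsequential limits of $\nu$ solve (3) with $\beta=0$. Moreover $\nu((0,\epsilon])\le q(1+\epsilon/\delta)$, so the mass at zero converges as well.

Nonzero fixed points have nonzero limits. Indeed, $x=c\,\mathbb E[e^{2L\xi}-1]$ satisfies
$$x\le ce^{-2\delta}(e^x-1)\le xe^{x-\delta}.$$
Thus $x>0$ forces $x\ge\delta$, and then $\int(e^{2y}-1)\,d\nu\ge\delta/(c\theta)\to1/2$.

*Their values.* By the fixed point equation and Poisson size-biasing,
$$c\Pr[\xi_1+\xi_2>1]=\mathbb E\sum_{i\le D}\mathbf 1\big\{\xi_i+[1-\alpha+\Sigma-\xi_i]_0^1>1\big\}.$$
The $i$-th event holds exactly when $\xi_i>0$ and $\Sigma>\alpha$. So the expression being maximized is $\mathbb E[(N/2-\alpha)\mathbf 1\{\Sigma>\alpha\}]$, where $N$ counts the positive terms of $\Sigma$.

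If $\nu\to\mu_w$, then $N$ is Poisson with mean $(w+o(1))\delta$. The cases $N\le1$ contribute nothing, and $N\ge4$ contributes $O(\delta^4)$. The cases $N=2$ and $N=3$ give
$$-\frac\delta L\cdot\frac{\delta^2I_2}2+\frac12\cdot\frac{\delta^3I_3}6+o(\delta^3)=(V(w)+o(1))\delta^3.$$

*Conclusion.* If $L<L_{\rm gl}$, every root of $\Lambda_0(w)=L$ has $V(w)<0$, by Proposition 3. So for small $\delta$ no fixed point has positive value, and $\mathrm{den}(c)\le\alpha$.

If $L>L_{\rm gl}$, choose $w'>w_{\rm gl}$ with $\Lambda_0(w')<L$. Iterate the recursion for $\nu$ from the point mass at $L$. The iterates decrease to a fixed point, and by the unrolling above they satisfy the hypothesis of Lemma 4(ii). Every limit of this fixed point is therefore some $\mu_w$ with $w\ge w'$. Its value is positive for small $\delta$, so $\mathrm{den}(c)\ge\alpha$. ∎

We also need a standard configuration count.

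**Lemma 7.** *For $0\le t\le s$, the complete graph on $m$ nodes has at most $2m^s(8s^3/t^2)^t$ subgraphs with $s$ nodes, $s+t$ edges and minimum degree at least two. For $t=0$ the last factor is $1$.*

*Proof.* At most $(2s+2t-1)!!/\prod_id_i!$ graphs have a given degree sequence $(d_i)$. For any $z>0$, the sum of $1/\prod_id_i!$ over admissible sequences is at most $z^{-2s-2t}(z^2e^z/2)^s$. Take $z=2t/s$, or let $z\to0$ if $t=0$.

Now use $\binom ms\le(em/s)^s$ and $(2j-1)!!\le\sqrt2(2j/e)^j$. The count is at most
$$\sqrt2\,m^s\Big(1+\frac ts\Big)^s\Big(\frac{2(s+t)}e\Big)^t\Big(\frac{es}{2t}\Big)^{2t}\le\sqrt2\,m^s\Big(\frac{e^2s^3}{t^2}\Big)^t.\qquad∎$$

Write $G=G_0\cup G_1$. Here $G_0\sim G(n,b/n)$ is independent of everything else, and $G_1$ contains each pair inside a cluster with probability $p_1=(a-b)/(n-b)$. Let $\mathrm{rk}(H)$ be the cycle rank of $H$: edges minus nodes plus components.

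Call a labeling *balanced* if every class has size $n/k\pm n^{2/3}$. We use three elementary facts.

- W.h.p. $\sigma$ is balanced and $G$ has at most $dn$ edges. Every cluster size $m$ then satisfies $mp_1\le1+2\delta$.
- For fixed $g$, w.h.p. $G$ has at most $\log n$ cycles shorter than $g$, since their expected number is bounded. An $s$-node subgraph then has at most $s/g+\log n$ components containing a cycle.
- For $0<x<1$, a minimal subgraph whose ratio of edges to nodes exceeds $1+x$ has minimum degree at least two. If it has $s$ nodes, it has $s+\lfloor xs\rfloor+1$ edges.

Given $\varepsilon,\zeta>0$, define a *core* to be a subgraph of $G$ with minimum degree at least two, with $s\in[\zeta\delta^2n/k,\,2n/k]$ nodes, and with $s+\lfloor\varepsilon s\rfloor+1$ edges.

> **Algorithm 2.** *Input:* $G$, $R$, $\sigma_R$, $\varepsilon$ and $\zeta$.
> 1. Using only $G$, search exhaustively for $k$ node-disjoint cores.
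> 2. Give all nodes of each core its most common revealed label.
> 3. Label the remaining nodes arbitrarily.

*Proof of Theorem 2(a).* Choose $L'\in(L_{\rm gl},L)$ and $\eta>0$ with $(1-3\eta)L>L'$. Put $\varepsilon=\delta/L'$.

*Small parts of a cluster are sparse.* Consider minimal subgraphs of $G_1$, inside a given cluster, whose ratio exceeds $1+\eta\varepsilon$. Those with $s$ nodes have $t=\lfloor\eta\varepsilon s\rfloor+1$. By Lemma 7, their expected number is at most
$$2e^{2\delta s}(8s^3p_1/t^2)^t\le2\Big(\frac{C'sk}{\delta^2n}\Big)^t,\qquad C'=16(L'/\eta)^2e^{2L'/\eta}.$$
Set $\zeta=1/(2C')$. The sum over $s\le\zeta\delta^2n/k$ tends to zero, by dominated convergence. So w.h.p. every subgraph of $G_1$ on at most $\zeta\delta^2n/k$ nodes of one cluster has ratio at most $1+\eta\varepsilon$.

*Cores exist.* By Proposition 6, w.h.p. every cluster contains a subgraph of $G_1$ with ratio above $1+\varepsilon$. By the previous step, a minimal one is a core. So the search succeeds.

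*Every core overlaps some cluster.* Suppose an $s$-node core $H$ has at most $\zeta\delta^2n/k$ nodes in each cluster. Apply the first step to the components of $H\cap G_1$, and take $g=1/(\eta\varepsilon)$ in the second fact. This gives $\mathrm{rk}(H\cap G_1)\le3\eta\varepsilon s$.

Averaging over $\sigma$, a fixed edge set $B$ lies in $G_1$ with probability $(p_1/k)^{|B|}k^{\mathrm{rk}(B)}$. Sum over the possible sets $B=H\cap G_1$. A fixed $H$ with $s+t$ edges lies in $G$ and obeys the rank bound with probability at most
$$(b/n+p_1/k)^{s+t}k^{3\eta\varepsilon s}=O(1)\,(d/n)^{s+t}k^{3\eta\varepsilon s}.$$
By Lemma 7, the expected number of such cores with $s$ nodes is at most
$$O(1)\Big[d\,(16d/\varepsilon^2)^{\varepsilon}\,k^{-(1-3\eta)\varepsilon}\Big]^s.$$
The logarithm of the bracket is $\gamma\big(1-(1-3\eta)L_k/L'\big)+O(\delta\log(1/\delta))$, which is negative for small $\delta$. Since $s$ is linear in $n$, w.h.p. no such core exists.

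Finally, the cores are chosen independently of $R$. So the label counts in $R$ within each core equal $p$ times the true counts, up to $o(n)$. Each of the $k$ cores therefore has at least $\zeta\delta^2n/k-o(n)$ correctly labeled nodes. ∎

## 5 Impossibility below the threshold

We show that a sample from the posterior is nearly uncorrelated with $\sigma$. Averaging over $G_0$ leaves a Potts model on $G_1$, which we control through its Fortuin–Kasteleyn expansion.

*Proof of Theorem 2(b).* Choose $L'\in(L,L_{\rm gl})$ and $\eta>0$ with $(1+\eta)^2L\le(1-\eta)L'$. Put $\varepsilon=\delta/L'$. Fix $x>0$, and let $\mathcal B$ be the set of labelings that agree with $\sigma$ on at least $(1/k+x)n$ nodes. Write $\mathbf E$ for the average over a uniform labeling $\sigma'$.

*Removing $G_0$.* Let $Q$ be the law of $G(n,d/n)$. The posterior of $\sigma'$ is proportional to
$$\mathcal W(\sigma')=k^{|R|}\,\mathbf 1\{\sigma'_R=\sigma_R\}\,\frac{\Pr[G\mid\sigma']}{Q(G)}.$$
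The average $\mathbf E\mathcal W$ is the likelihood ratio of the data against $Q$ with independent uniform labels. Hence w.h.p. it is at least $1/n$.

For a pair $e=\{v,v'\}$, put $\psi_e=1-\lambda+\lambda k\mathbf 1\{\sigma'_v=\sigma'_{v'}\}$. Its edge probability under $\sigma'$ is $d\psi_e/n$. For balanced $\sigma'$ we have $\sum_e(\psi_e-1)=o(n^2)$, and this remains true if $O(n)$ pairs are omitted. Therefore
$$\prod_{e\notin G}\frac{1-d\psi_e/n}{1-d/n}\le e^{o(n)},\qquad\mathbb E_{G_0}\prod_{e\in G_0\setminus G_1}\psi_e=\prod_{e\notin G_1}\Big(1+\frac bn(\psi_e-1)\Big)\le e^{o(n)}.$$
By Markov's inequality, w.h.p. the posterior mass of the balanced labelings in $\mathcal B$ is at most
$$k^{2pn}e^{o(n)}\,\mathbf E\Big[\mathbf 1_{\mathcal B}\prod_{e\in G_1}\psi_e\Big].\tag{7}$$

Let $B$ retain each edge of $G_1$ with probability $\lambda$, and let $\sigma'$ give each component of $([n],B)$ an independent uniform label. Write $\Pr'$ and $\mathbb E'$ for this experiment. Expanding the product and applying Hölder's inequality,
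$$\mathbf E\Big[\mathbf 1_{\mathcal B}\prod_{e\in G_1}\psi_e\Big]=\mathbb E'\big[k^{\mathrm{rk}(B)}\mathbf 1_{\mathcal B}\big]\le\big(\mathbb E'k^{(1+\eta)\mathrm{rk}(B)}\big)^{\frac1{1+\eta}}\,\Pr{}'[\mathcal B]^{\frac\eta{1+\eta}}.\tag{8}$$

*The first factor is $e^{o(n)}$.* The expectation is a product over the $k$ clusters. A graph has the same cycle rank as its 2-core. So each cluster contributes at most
$$\sum_H\lambda^{|E(H)|}k^{(1+\eta)\mathrm{rk}(H)},$$
where $H$ ranges over the subgraphs of $G_1$ in that cluster with minimum degree at least two, including the empty one.

By Proposition 6, w.h.p. every such $H$ with $s$ nodes has at most $(1+\varepsilon)s$ edges. The bound on cyclic components then gives $\mathrm{rk}(H)\le(1+\eta)\varepsilon s+\log n$. Since $k^{(1+\eta)^2\varepsilon}\le\lambda^{-(1-\eta)}$, the term for $H$ is at most $e^{o(n)}\lambda^{\eta s}$.

The function $t\mapsto(16s^2/t^2)^t$ increases on $[0,s]$. So by Lemma 7, the sum of $\lambda^{\eta s}$ over those $H$ with at most $(1+\varepsilon)s$ edges has expectation at most
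$$1+\sum_{s\ge1}2(s+1)\big[\lambda^\eta e^{2\delta}(16/\varepsilon^2)^\varepsilon\big]^s.$$
For small $\delta$ this is finite and independent of $n$. Markov's inequality gives the claim.

*The second factor is exponentially small.* Fix a balanced $\sigma$, and average over $G_1$ as well. In each cluster, $B$ is an Erdős–Rényi graph of mean degree $\lambda(1+\delta)+o(1)$, which is below $1$ for small $\delta$.

Expose the components $\mathcal C$ of $B$ one at a time. Given the past, each size is dominated by the total progeny of a subcritical binomial branching process, so it has a uniform exponential tail. The number of agreements minus $n/k$ equals
$$\sum_{\mathcal C}|\mathcal C|\big(\mathbf 1\{\sigma'(\mathcal C)=\sigma(\mathcal C)\}-1/k\big).$$
This is a martingale with at most $n$ increments, each with a uniform conditional exponential tail. By Chernoff's bound it reaches $xn$ with probability at most $e^{-2cn}$, where $c=c(x)>0$ does not depend on $p$. So w.h.p. $\Pr'[\mathcal B]\le e^{-cn}$.

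*Conclusion.* By (8), the bound (7) tends to zero once $2p\log k<c\eta/(1+\eta)$. A posterior sample is marginally uniform, so it is balanced w.h.p. It therefore lies outside $\mathcal B$ w.h.p.

Let $\pi_v$ be the posterior of $\sigma_v$. We have shown that $\mathbb E\sum_i\pi_v(i)^2\le1/k+x+o(1)$. Equivalently, $\mathbb E\sum_i(\pi_v(i)-1/k)^2\le x+o(1)$. Thus $\limsup_n\mathrm{Acc}_n\le1/k+\sqrt x$ for all small $p$, and $x$ was arbitrary. ∎

**Remark 2.** For small $\delta$, the same threshold governs recovery without labels, up to a permutation of the clusters.

Above it, each cluster supplies $\zeta\delta^2n/k$ nodes to at most $2/(\zeta\delta^2)$ of the disjoint cores. So at least $\zeta\delta^2k/2$ cores can be matched to distinct clusters. This gives agreement at least $\zeta^2\delta^4/2\gg1/k$.

Below it, a partition correlated with the truth w.h.p. would, by [11, Proposition 1], contradict Theorem 2(b). The threshold is therefore
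$$\frac{a-b}k=1+\big(L_{\rm gl}+o(1)\big)\frac{\log(b+1)}{\log k}.$$

## A Solving the Limit Equation

We drop the subscripts $\beta$ and $w$ when they are clear.

### A.1 Proof of Proposition 1

The Laplace transform of $f_w$ is
$$F(s)=\sqrt{(s+1-w)^2+\omega^2}-(s+1-w).$$
It satisfies $\frac12F^2+(s+1-w)F=\frac12\omega^2$. Hence $f_w$ solves
$$f'=(w-1)f-\tfrac12f*f,\qquad f(0)=\tfrac12\omega^2=\beta+w-\tfrac12w^2.\tag{9}$$
By Gronwall's inequality it is the only solution.

Let $x_0$ be the first positive zero of $f_w$, and let $W=\int_0^{x_0}f_w$. Integrating (9), and using $\int_0^{x_0}f*f<W^2$, gives $(W-w+1)^2>\kappa^2$. Since $W-w+1>-\kappa$, we get $W>w+\kappa-1\ge w$. So $\Lambda(w)$ exists and is smaller than $x_0$.

Every solution of (3) has a positive atom at $0$ and a bounded density on $(0,L)$. Take any law of this form, write its density as $f/u$, and put $w=\int_0^Lf<u$. On $(0,L)$, the variable $m=\min(L,S)$ has density
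$$\frac{(u-w)f+\frac12f*f}{u\kappa}.$$
The right side of (3) therefore has density $\tilde f/u$, where $\tilde f(x)=u\kappa\,\mathbb E[e^{-\kappa(m-x)};\,m>x]$. This function is characterized by
$$\tilde f'=\kappa\tilde f-(u-w)f-\tfrac12f*f,\qquad\tilde f(L-)=u\kappa\Pr[S>L]=\beta+\tfrac12\Big(w^2-\int_0^Lf*f\Big).\tag{10}$$

Setting $\tilde f=f$ gives the differential equation in (9). After integrating that equation over $[0,L]$, the boundary condition in (10) is equivalent to the initial condition in (9).

So the nonzero solutions are those with $f=f_w\ge0$ on $[0,L]$ and $\int_0^Lf_w=w$. This means $L=\Lambda(w)$. The formula for $A$ follows from (10). Finally, $f=0$ satisfies (10) only when $\beta=0$. ∎

### A.2 Proof of Proposition 2

Put $z=\omega\Lambda$. By Proposition 1, $z$ lies before the first positive zero of $J_1$.

The radicand in $F$ equals $s^2+2s(1-w)+\kappa^2$. Differentiating $F(s)/s$ in $w$ and inverting the transform gives
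$$\partial_w\int_0^xf_w=1-e^{(w-1)x}J_0(\omega x).$$
We also have
$$\partial_xf_w=f_w\cdot\Big(w-1-\frac{\omega J_2(\omega x)}{J_1(\omega x)}\Big).\tag{11}$$
By the implicit function theorem $\Lambda$ is smooth. With the Bessel functions evaluated at $z$, and $\chi=J_0/J_1$, we obtain
$$\Lambda'=\frac{\Lambda\chi}\omega,\qquad z'=\Lambda\Big(\chi+\frac{1-w}\omega\Big),\qquad A'=A\Lambda\Big(1-\frac{J_0J_2}{J_1^2}\Big).\tag{12}$$
Lommel's identity $\frac{z^2}2(J_1^2-J_0J_2)=\int_0^zxJ_1(x)^2\,dx$ shows that $A'>0$.

As $w\to u$, $f_w\to0$ locally uniformly, so $\Lambda\to\infty$. As $w\to0$ with $\beta>0$, we have $f_w(0)\to\beta$, so $\Lambda\to0$. As $w\to0$ with $\beta=0$, we have $f_w/w\to e^{-x}$ locally uniformly, so $\Lambda\to\infty$.

By (12), $\Lambda'$ has the sign of $j_0-z$. Wherever $z=j_0$, the derivative $z'$ has the sign of $1-w$. So $\Lambda$ has at most one critical point in $(0,1)$, which is a maximum, and at most one in $(1,u)$, which is a minimum.

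At $w=1$ the definition of $\Lambda$ reads $\kappa\int_0^zJ_1(x)x^{-1}dx=1$. Hence $\Lambda'(1)$ has the sign of $\beta-\beta_c$.

If $\beta>\beta_c$, neither critical point can occur, so $\Lambda$ is strictly increasing. At $\beta=\beta_c$, continuity gives $\Lambda'\ge0$ with finitely many zeros, so the same holds. Since $\Lambda_0$ is not monotone, $\beta_c>0$.

If $0<\beta<\beta_c$, then $\Lambda'(1)<0$, and the limits at the endpoints force both critical points to occur. For $\beta=0$ the limits allow only the minimum, so $\Lambda_0$ decreases and then increases. ∎

### A.3 Proof of Proposition 3

By (10), $I_2=2A$. From (9),
$$(f*f)'=f(0)f+(w-1)f*f-\tfrac12f^{*3}.$$
Integrating over $[0,\Lambda]$ gives $I_3=2(f*f)(\Lambda)+4(w-1)A$.

By (9) and (11), $(f*f)(\Lambda)=2A\omega J_2/J_1$. Also $J_2/J_1=2/z-\chi$. Hence
$$V=\tfrac13Ag,\qquad g=w-1-\omega\chi-1/\Lambda,$$
which is the stated formula.

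We have $d\chi/dz=-1-\chi^2+\chi/z$, and (12) gives $\omega z'=-(\Lambda g+1)$. Therefore
$$g'=1+\frac{(w-1)\chi}\omega+\frac\chi z+(\Lambda g+1)\Big(-1-\chi^2+\frac\chi z\Big),\qquad\frac{A'}A=\Lambda\Big(1+\chi^2-\frac{2\chi}z\Big).$$
These combine to $g'+gA'/A=3\chi/z$. That is,
$$V'=A\Lambda'/\Lambda^2.$$

So $V$ decreases and then increases, together with $\Lambda_0$. Since $0\le I_j\le w^j$, we have $V(0+)=0$.

Finally, $I_j$ is the integral of $\prod_if(x_i)$ over the points of $[0,\Lambda]^j$ with $\sum_ix_i>\Lambda$, so $I_3\ge wI_2$. This gives $V\ge I_2\big(w/12-1/(2\Lambda)\big)>0$ near $w=2$. Thus $V$ has exactly one zero, and it lies on the increasing branch of $\Lambda_0$. ∎
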